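\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\reg}{{\rm regret}^{\rm ctr}}

\title{Sharp Constraint Violation Regrets of Semi-Proximal ADMM for Off-line Composite Optimization without Lagrange Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{13.5cm}{\small\textbf{Abstract.}
In this paper, we determine how fast the constraint violation regret, the sum of the first $N$ squared residuals, can grow for the semi-proximal alternating direction method of multipliers (spADMM). The problem is convex, solvable and finite-dimensional, its cost does not change with time, and it need not have a Lagrange multiplier. The dual step-length lies in $(0,(1+\sqrt5)/2)$ and the penalty parameter $\sigma$ is constant along the run. If the primal iterates are bounded, the regret is ${\rm O}(\log N/\log\log N)$, and a single problem in four variables attains this order for all large $N$. More precisely, when the initial data, the size of the iterates and the objective are normalized and $\sigma\ge1$, the worst-case regret has exact order $1+\log N/\log(2\sigma\log N)$. If we only assume that the objective values are bounded below, the regret is ${\rm o}(\sqrt N)$ for every fixed $\sigma$, and no better rate holds for all problems. These results settle a question of Zhang, Xiao, Wu and Zhang, whose ${\rm O}(\sqrt N)$ bound requires $\sigma=\sqrt N$.}
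\end{center}

\section{Introduction}

Consider the convex composite optimization problem
\begin{equation}\label{P}
\min\ F(x,z):=f(x)+g(z)\quad{\rm s.t.}\quad Ax+Bz=c,\quad x\in\X,\ z\in\Z .
\end{equation}
Here $\X,\Z,\Y$ are Euclidean spaces, $f$ and $g$ are proper closed convex functions, $A:\X\to\Y$ and $B:\Z\to\Y$ are linear, and $c\in\Y$. With $u=(x,z)$, the Lagrangian and the augmented Lagrangian are
$$
L(u,y)=F(u)+\langle y,Ax+Bz-c\rangle,\qquad L_\sigma(x,z;y)=L(u,y)+\frac\sigma2\|Ax+Bz-c\|^2 .
$$
We study the following method of Fazel, Pong, Sun and Tseng \cite{FPST}.

\medskip\noindent{\bf spADMM} for Problem \eqref{P}.
\begin{description}
\item[Step 0] Choose $(x^0,z^0,y^0)$, numbers $\sigma,\tau>0$, and self-adjoint positive semidefinite operators $\cS$ on $\X$ and $\cT$ on $\Z$. Set $k:=1$.
\item[Step 1] Compute
$$
\begin{array}{l}
x^k\in\arg\min\ L_\sigma(x,z^{k-1};y^{k-1})+\frac12\|x-x^{k-1}\|_\cS^2,\\[4pt]
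z^k\in\arg\min\ L_\sigma(x^k,z;y^{k-1})+\frac12\|z-z^{k-1}\|_\cT^2,\\[4pt]
y^k=y^{k-1}+\tau\sigma r^k,\qquad r^k:=Ax^k+Bz^k-c .
\end{array}
$$
\item[Step 2] Increase $k$ by one and return to Step 1.
\end{description}
We assume throughout that the minima exist. The choice $\cS=0$, $\cT=0$ gives the classical ADMM \cite{GM75,GM76}. The \emph{constraint violation regret} is
$$
\reg_N=\sum_{k=1}^N\|r^k\|^2 .
$$

Let $0<\tau<(1+\sqrt5)/2$. If \eqref{P} has a Karush--Kuhn--Tucker (KKT) point, then $\reg_N$ is bounded \cite{FG,FPST}. Zhang, Xiao, Wu and Zhang \cite{ZXWZ}, extending the online method of Wang and Banerjee \cite{WB}, bounded the regrets of spADMM and of its online version without using a KKT point. For Problem \eqref{P} they assume only that a solution exists and that the objective values at the iterates are bounded below. Their estimate of $\reg_N$ contains a term of order $N/\sigma$, and they obtain ${\rm O}(\sqrt N)$ by taking $\sigma=\sqrt N$ \cite[Theorem 4.1]{ZXWZ}. In their conclusions they ask whether spADMM has an ${\rm O}(\sqrt N)$ constraint violation regret for fixed $\sigma$.

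With a KKT point, the residuals are well understood. For $\tau=1$, Davis and Yin \cite{DY} proved $\|r^k\|^2={\rm o}(1/k)$, and finite-horizon lower bounds for KKT residuals were recently given in \cite{CSYZZ}. Without a KKT point, Ryu, Liu and Yin \cite{RLY} established asymptotic feasibility and optimality results under strong duality. Park and Ryu \cite{PR} estimated the residuals of nonexpansive iterations that have no fixed point, in terms of points of nearly minimal displacement. For the augmented Lagrangian method, which minimizes over $x$ and $z$ jointly, a missing multiplier does little harm. Each step with $\tau=1$ raises the dual function by at least $\sigma\|r^k\|^2$, so the regret is bounded by weak duality; see \cite{ACT} for rates in a much more general setting. We show that this boundedness is lost when the minimization is split, and we find the exact size of the loss.

Put
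$$
\Gamma(N,\sigma)=1+\frac{\log N}{\log(2\sigma\log N)},\qquad N\ge3,\ \sigma\ge1 .
$$
For solvable problems \eqref{P} and every $\tau\in(0,(1+\sqrt5)/2)$, our contributions are as follows.
\begin{itemize}
\item If the primal iterates are bounded and $\sigma$ is fixed, then $\reg_N={\rm O}(\log N/\log\log N)$ (Theorem \ref{th:bounded}). The classical ADMM attains this order on one problem with $\X=\R$, $\Z=\R^3$, $f=0$ and ${\rm dom}\,g$ compact (Theorem \ref{th:lower}).
\item Under the normalization of Corollary \ref{cor:exact}, the worst-case regret is of exact order $\Gamma(N,\sigma)$, jointly in $N$ and $\sigma\ge1$. Thus $\sigma=N^\alpha$ gives bounded regret for every $\alpha>0$, whereas a polylogarithmic penalty gives the same order as a constant one.
\item Under the assumption of \cite{ZXWZ} alone, $\reg_N={\rm o}(\sqrt N)$ for fixed $\sigma$ (Theorem \ref{th:sqrt}). For every sequence $\delta_N\to0$, some problem in six variables with no duality gap has $\reg_N\ge\delta_N\sqrt N$ infinitely often (Theorem \ref{th:lower2}). Hence boundedness cannot be dropped from the first item.
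\end{itemize}
The first two items are the main results. Some of our tools are known. The one-step estimates in Lemma \ref{lem:basic} go back to \cite{FG,FPST}, and we write them in the variational form of \cite{HY,GMM}. The examples use the slow spiral of Douglas--Rachford splitting for two lines at a small angle \cite{BBNPW}, of which Davis and Yin \cite{DY} take an infinite direct sum. They also use the usual interpolation of a convex function by affine minorants \cite{THG}. The new step in the examples is to restart the spiral infinitely often in the same two coordinates, driving it by a multiplier that tends slowly to infinity.

Section 2 proves the key inequalities and Section 3 derives the upper bounds. Section 4 constructs the examples, and Section 5 concludes.

\section{Key Inequalities of spADMM}

In Sections 2 and 3 we take $0<\tau<(1+\sqrt5)/2$. The constants $C,c_0,C_0,C_1,\dots$ are positive and depend only on $\tau$, and $C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$.

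For $w=(u,y)=(x,z,y)$, define the semi-inner product and seminorm
$$
[w,w']=\langle x,\cS x'\rangle+\langle z,(\cT+\sigma B^*B)z'\rangle+(\tau\sigma)^{-1}\langle y,y'\rangle,\qquad |w|^2=[w,w].
$$
The same symbols are applied to the $u$-part and the $y$-part separately. For $k\ge1$, let $\Delta w^k=w^k-w^{k-1}$, and similarly for the components. Put
$$
\widetilde y^k=y^{k-1}+\sigma(r^k-B\Delta z^k),\qquad \widetilde w^k=(u^k,\widetilde y^k),\qquad \xi^k=\widetilde w^k-\tfrac12(w^k+w^{k-1}),
$$
$$
e_k=|\Delta w^k|^2,\qquad d_k=[\Delta w^k,\xi^k],\qquad E(a,b)=\sum_{a<k\le b}e_k .
$$
Since $|\Delta y^k|^2=\tau\sigma\|r^k\|^2$, we have
\begin{equation}\label{regE}
\reg_N\le E(0,N)/(\tau\sigma).
\end{equation}

\begin{lemma}\label{lem:basic}
For all $k\ge1$, $u\in{\rm dom}\,F$ and $y\in\Y$,
\begin{equation}\label{two}
L(u,\widetilde y^k)\ge L(u^k,\widetilde y^k)+[\Delta u^k,u^k-u],\qquad
L(u^k,y)=L(u^k,\widetilde y^k)+[\Delta y^k,y-\widetilde y^k].
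\end{equation}
Moreover $|\xi^k|^2\lesssim e_k$, and for $0\le a<b$,
\begin{equation}\label{diss}
\sum_{a<k\le b}d_k\ge c_0E(a,b)-Ce_{a+1}.
\end{equation}
\end{lemma}
\noindent{\bf Proof.} See Appendix A.\hfill$\Box$

\medskip
Subtracting the relations in \eqref{two} gives, for $w=(u,y)$,
\begin{equation}\label{VI}
L(u^k,y)-L(u,\widetilde y^k)\le[\Delta w^k,w-\widetilde w^k]=\tfrac12|w^{k-1}-w|^2-\tfrac12|w^k-w|^2-d_k .
\end{equation}
Take $w=\widetilde w^j$, exchange $j$ and $k$, and add. This yields
\begin{equation}\label{mono}
[\Delta w^k-\Delta w^j,\widetilde w^k-\widetilde w^j]\le0,\qquad j,k\ge1 .
\end{equation}
The next theorem bounds the residuals over $N$ steps by the displacements over only about $\sqrt N$ steps. Its proof compares the sequence with its own time shifts, and so needs no solution of \eqref{P}. Write $G_j^m=|w^{j+m}-w^j|^2$.

\begin{theorem}\label{th:key}
{\rm (i)} For $0\le a\le j$ and $m\ge1$, we have $G_j^m\le G_a^m+CE(a,j+m)$.

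{\rm (ii)} For every $N\ge1$ there are weights $\pi_m\ge0$, $1\le m\le C_0\sqrt N$, which have sum one and depend only on $N$ and $\tau$, such that
$$
E(a,a+N)\lesssim\sum_m\pi_mG_a^m\qquad\mbox{for all }a\ge0 .
$$
\end{theorem}
\noindent{\bf Proof.} With $k=j+m$, inequality \eqref{mono} reads
\begin{equation}\label{lag}
\tfrac12(G_j^m-G_{j-1}^m)+d_j+d_{j+m}\le[\Delta w^{j+m},\xi^j]+[\Delta w^j,\xi^{j+m}].
\end{equation}
Every term other than the first is at most $C(e_j+e_{j+m})$ in absolute value. Summing over $j$ proves (i).

For (ii), put $b=a+N$, $E=E(a,b)$ and $T=\lceil K\sqrt N\rceil$, where the constant $K=K(\tau)\ge1$ is chosen below. Note that $e_{a+1}=G_a^1$ and $e_{a+m+1}\le2G_a^m+2G_a^{m+1}$. If $N\le2T$, then $N$ is bounded by a constant and $E\le4\sum_{m\le N}G_a^m$, so uniform weights will do.

Let $N\ge2T+1$, and sum \eqref{lag} over $1\le m\le T$ and $a<j\le b-m$. The intervals $(a,b-m]$ and $(a+m,b]$ cover $(a,b]$. Hence, by \eqref{diss}, the sum of the left sides is at least
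$$
c_0TE-CTG_a^1-C\sum_{m\le T+1}G_a^m .
$$
Put $k^+=\min\{b,k+T\}$ and $k^-=\max\{a,k-T-1\}$. By \eqref{diss} and Young's inequality, the sum of the right sides is
$$
\sum_{a<k\le b}\Big([\xi^k,w^{k^+}-w^{k^-}]-d_k\Big)\le\frac{c_0}2TE+\frac CT\sum_{a<k\le b}|w^{k^+}-w^{k^-}|^2+CG_a^1 .
$$
The difference $k^+-k^-$ is at most $2T+1$, and it takes each smaller value at most twice. By (i), the last sum is therefore at most $NG_a^{2T+1}+2\sum_{m\le2T}G_a^m+CNE$. Dividing by $T$, we obtain
$$
E\le C\Big(G_a^1+\frac1T\sum_{m\le2T}G_a^m+\frac N{T^2}\big(G_a^{2T+1}+E\big)\Big),
$$
with $C$ independent of $K$. Choosing $K^2\ge2C$ absorbs the term in $E$ and proves (ii).\hfill$\Box$

\section{Regret Analysis}

The following is \cite[Assumption 4.1]{ZXWZ}, imposed for all $N$.

\begin{assumption}\label{ass}
Problem \eqref{P} has a solution $\widehat u$, with value $\nu^*$, and there is $\gamma_0>0$ such that $F(u^k)\ge\nu^*-\gamma_0$ for all $k\ge1$.
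\end{assumption}

For a solvable problem, this holds if $F$ is bounded below. It also holds if $\{u^k\}$ is bounded, because $F$ has an affine minorant.

\subsection{Objective values bounded below}

\begin{theorem}\label{th:sqrt}
Let Assumption \ref{ass} hold and put $\widehat w=(\widehat u,0)$. Then, for all $N\ge1$,
\begin{equation}\label{sqrt}
\tau\sigma\,\reg_N\le E(0,N)\lesssim|w^0-\widehat w|^2+e_1+\gamma_0\sqrt N .
\end{equation}
For each fixed run, $\reg_N={\rm o}(\sqrt N)$ as $N\to\infty$.
\end{theorem}
\noindent{\bf Proof.} Sum \eqref{VI} with $w=\widehat w$ and use \eqref{diss}. We get
$$
|w^m-\widehat w|^2\le|w^0-\widehat w|^2+Ce_1+2\gamma_0m .
$$
Theorem \ref{th:key}(ii) with $a=0$ now gives \eqref{sqrt}.

In the rest of the proof, O-constants may depend on the run. We work modulo the kernel of $|\cdot|$, so that $|\cdot|$ is a Euclidean norm. By the above and Theorem \ref{th:key}(i),
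$$
|w^a|^2={\rm O}(a),\qquad E(0,a)={\rm O}(\sqrt a),\qquad G_a^m={\rm O}(m+\sqrt a).
$$
Fix $i$. By \eqref{mono},
$$
[\Delta w^i,\widetilde w^k-\widetilde w^i]\ge\tfrac12|w^k-\widetilde w^i|^2-\tfrac12|w^{k-1}-\widetilde w^i|^2+d_k .
$$
Average this over $a<k\le a+\lceil a^{2/3}\rceil$. The average of the right side is at least $-{\rm O}(a^{1/3})$, and $|\widetilde w^k-w^a|={\rm O}(a^{1/3})$ in this range. Hence $[\Delta w^i,w^a]\ge-{\rm O}(a^{1/3})$. All cluster points of the bounded sequence $w^a/\sqrt a$ therefore lie in the cone
$$
\mathcal K=\{h:[\Delta w^i,h]\ge0\mbox{ for all }i\ge1\}.
$$
Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Then $|\Pi w^a|^2={\rm o}(a)$. Choose a basis of ${\rm span}\,\mathcal K$ inside $\mathcal K$, and let $h$ be its sum. A vector $v=w^{a+m}-w^a$ has nonnegative inner product with each basis vector. Thus $|v-\Pi v|={\rm O}([h,v])$, and
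$$
G_a^m=|v|^2\le|\Pi v|^2+{\rm O}\big(|v|\,[h,v]\big).
$$

Fix an integer $K\ge1$, and put $T=\lceil C_0\sqrt N\rceil$ and $n=KT$, with $N$ so large that $T\ge K$. For $m\le T$ and $n<a\le2n$ we have $|v|={\rm O}(\sqrt T)$. The average of $[h,v]$ over these $a$ is at most
$$
\frac mn[h,w^{3n}-w^n]={\rm O}(\sqrt{T/K}).
$$
Averaging Theorem \ref{th:key}(ii) over $a$, we obtain
$$
E(0,N)\le E(0,2n)+{\rm o}(T)+{\rm O}(T/\sqrt K),
$$
where the O-constant is independent of $K$. Since $E(0,2n)={\rm o}(T)$ and $K$ is arbitrary, $E(0,N)={\rm o}(\sqrt N)$.\hfill$\Box$

\subsection{Bounded primal iterates}

Define
\begin{equation}\label{D}
D^2=\sup_{k\ge0}\Big\{\|B(z^k-\widehat z)\|^2+\frac1\sigma\|x^k-\widehat x\|_\cS^2+\frac1\sigma\|z^k-\widehat z\|_\cT^2\Big\}+\|r^1\|^2+\frac{\|y^0\|^2}{\sigma^2}.
\end{equation}
This is finite if $\{u^k\}$ is bounded, and also if $\cS=0$ and ${\rm dom}\,g$ is bounded. In this subsection we suppose that Assumption \ref{ass} holds and that $D<\infty$, and we put $R^2=\sigma D^2$. Then
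$$
|u^i-u^k|\le2R,\qquad |w^0-\widehat w|^2+e_1\lesssim R^2 .
$$
Let $Z(n)=\max_{0\le k\le n}|y^k|^2+E(0,n)$. Note that $|\widetilde y^k-y^k|^2\lesssim e_k$, so $|\widetilde y^k|^2\lesssim Z(n)$ for $k\le n$. We first show that $Z(n)/n$ is summable over dyadic scales.

\begin{lemma}\label{lem:Z}
For every integer $n\ge1$,
$$
\sum_{l\ge0}\frac{Z(2^ln)}{2^ln}\lesssim\gamma_0+\frac{R^2}n .
$$
\end{lemma}
\noindent{\bf Proof.} Let $U=\{\widehat u,u^1,u^2,\dots\}$ and $\varphi(y)=\inf_{u\in U}L(u,y)$. The function $\varphi$ is upper semicontinuous, $\varphi\le\nu^*$, and $\varphi(0)\ge\nu^*-\gamma_0$. For $t>0$, the maximum
$$
Q(t)=\max_y\Big\{\varphi(y)-\frac{|y|^2}{2t}\Big\}
$$
is therefore attained at some $y_t$, and
\begin{equation}\label{Q}
\nu^*-\gamma_0\le Q(t)\le\nu^*,\qquad |y_t|^2\le4t\big(Q(2t)-Q(t)\big).
\end{equation}
Sum \eqref{VI} over $k\le m$ with $w=(u,y_t)$, and optimize over $u\in U$. With $\overline y=\frac1m\sum_{k\le m}\widetilde y^k$, this gives
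$$
m\big(\varphi(y_t)-\varphi(\overline y)\big)+c_0E(0,m)+\tfrac12|y^m-y_t|^2\le\tfrac12|y^0-y_t|^2+CR^2 .
$$
By the definition of $y_t$, we have $\varphi(\overline y)-\varphi(y_t)\le|\overline y|^2/(2t)\lesssim Z(m)/t$. Taking the maximum over $m\le n$, we get
$$
Z(n)\le C_1\Big(|y_t|^2+R^2+\frac ntZ(n)\Big).
$$
With $t=2C_1n$, this and \eqref{Q} give
$$
Z(n)/n\lesssim Q(4C_1n)-Q(2C_1n)+R^2/n .
$$
Replace $n$ by $2^ln$ and sum over $l$.\hfill$\Box$

\medskip
The second lemma says that, apart from an oscillation of size $R$, the multiplier moves at roughly its average speed. It is modelled on the regularizing effect of convex gradient flows \cite{Brezis}.

\begin{lemma}\label{lem:speed}
For integers $1\le t\le n$,
$$
\frac1n\sum_{n<k\le2n}|y^{k+t}-y^k|^2\lesssim R^2+\frac{t^2}{n^2}Z(4n)+\frac tnE(0,4n).
$$
\end{lemma}
\noindent{\bf Proof.} Put $L_k=L(u^k,\widetilde y^k)$. Evaluating $L(u^i,\widetilde y^k)$ by both relations in \eqref{two}, we find, for $i,k\ge1$,
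\begin{equation}\label{interp}
L_i-L_k\ge[\Delta y^i,\widetilde y^i-\widetilde y^k]+[\Delta u^k,u^k-u^i].
\end{equation}
The first term on the right telescopes in $i$, and the second in $k$:
\begin{align}
\sum_{a<i\le b}[\Delta y^i,\widetilde y^i-\widetilde y^k]&\ge\tfrac12|y^b-\widetilde y^k|^2-\tfrac12|y^a-\widetilde y^k|^2-CE(a,b),\label{tel1}\\
\sum_{a<k\le b}[\Delta u^k,u^k-u^i]&\ge\tfrac12|u^b-u^i|^2-\tfrac12|u^a-u^i|^2\ge-2R^2 .\label{tel2}
\end{align}
Let $W_a=\sum_{m=1}^t\sum_{l=1}^mL_{a+l}$. For $0\le a<n$,
$$
W_{a+2n}-W_a=\sum_{a<k\le a+2n}\ \sum_{k<i\le k+t}(L_i-L_k).
$$
Insert \eqref{interp}. For fixed $k$, by \eqref{tel1}, the first terms add up to at least
$$
\tfrac14|y^{k+t}-y^k|^2-CE(k-1,k+t).
$$
For each of the at most $3n$ values of $i$, the index $k$ runs over an interval, so \eqref{tel2} applies to the second terms. Hence
\begin{equation}\label{Wlow}
W_{a+2n}-W_a\ge\frac14\sum_{n<k\le2n}|y^{k+t}-y^k|^2-CtE(0,4n)-6nR^2 .
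\end{equation}

On the other hand, the average of $W_{a+2n}-W_a$ over $0\le a<n$ is a sum of at most $t^2$ expressions of the form
$$
\frac1{n^2}\sum_{l\le i<l+n}\ \sum_{l+2n\le k<l+3n}(L_k-L_i),\qquad1\le l\le t .
$$
By \eqref{interp}--\eqref{tel2}, each of them is at most $C(Z(4n)+R^2)/n$. Combine this with \eqref{Wlow}, divide by $n$, and use $t\le n$.\hfill$\Box$

\begin{theorem}\label{th:bounded}
Let Assumption \ref{ass} hold and let $D<\infty$. Then, for all $N\ge1$ and all real $K\ge2$,
\begin{equation}\label{main}
\reg_N\lesssim D^2\Big(1+\frac{\log N}{\log K}\Big)+\frac{K\gamma_0}\sigma .
\end{equation}
In particular, $\reg_N={\rm O}(\log N/\log\log N)$ for each fixed run. If $D\le1$, $\gamma_0\le1$, $\sigma\ge1$ and $N\ge3$, then $\reg_N\lesssim\Gamma(N,\sigma)$.
\end{theorem}
\noindent{\bf Proof.} After enlarging $K$ by a bounded factor, we may assume that it is a power of two and exceeds a large constant. Let $j\ge2$ and $n=K^j$. For $n<a\le2n$, the interval $(a,a+2Kn]$ contains $(2n,2Kn]$. Apply Theorem \ref{th:key}(ii) with horizon $2Kn$, and average over $a$. The lags are at most $C_0\sqrt{2Kn}\le n$, so Lemma \ref{lem:speed} applies to the $y$-parts. The $u$-parts contribute at most $4R^2$. Therefore
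$$
E(2K^j,2K^{j+1})\lesssim R^2+K\frac{Z(4K^j)}{K^j}+K^{(1-j)/2}E(0,4K^j).
$$
Sum this over $2\le j\le J$. By Lemma \ref{lem:Z}, the middle terms add up to at most $C(K\gamma_0+R^2)$. By \eqref{sqrt}, $E(0,2K^2)\lesssim R^2+K\gamma_0$. Thus
$$
E(0,2K^{J+1})\le C(JR^2+K\gamma_0)+CK^{-1/2}E(0,2K^{J+1}).
$$
The last term is absorbed because $K$ is large. Taking $J=\max\{2,\lceil\log N/\log K\rceil\}$ and using \eqref{regE}, we obtain \eqref{main}.

For a fixed run, take $K=2\sqrt{\log N}$. For the last assertion, take $K=2\sqrt{\sigma\log N}$, for which $K/\sigma=4\log N/K\le4\log N/\log K$.\hfill$\Box$

\section{Examples Attaining the Bounds}

The constructions of this section work for every $\tau\in(0,2)$. Put $\lambda=1-\tau/2\in(0,1)$. We take $\cS=0$, $\cT=0$ and consider problems of the form
\begin{equation}\label{model}
\min\ g(z)\quad{\rm s.t.}\quad z-(x,0)=0,\qquad x\in\R^2,\quad z=(p,P,q,s)\in\R^4 .
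\end{equation}
Both subproblems are strongly convex, so the iterates are unique. It suffices to work with penalty $1$. Indeed, if $(x^k,z^k,y^k)$ is a run for $g$ with penalty $1$, and $\beta>0$, then
\begin{equation}\label{scale}
\Big(\frac{\beta x^k}{\sqrt\sigma},\frac{\beta z^k}{\sqrt\sigma},\beta\sqrt\sigma\,y^k\Big)\mbox{ is a run for }z\mapsto\beta^2g\Big(\frac{\sqrt\sigma z}\beta\Big)\mbox{ with penalty }\sigma .
\end{equation}

Let the penalty be $1$, and write $z^k=(p_k,P_k,q_k,s_k)$ and $y=(y_I,y_{II})\in\R^2\times\R^2$. Step 1 becomes
\begin{equation}\label{steps}
x^k=(p_{k-1},P_{k-1})+y_I^{k-1},\qquad z^k={\rm prox}_g\big(p_{k-1},P_{k-1},-y_{II}^{k-1}\big).
\end{equation}
Consequently, a given sequence $\{z^k\}$ with $z^0=0$ is the one generated from the origin provided that, for all $k\ge1$,
\begin{equation}\label{crit}
\zeta^k:=(p_{k-1}-p_k,\ P_{k-1}-P_k,\ -\eta_k,\ -Y_k)\in\partial g(z^k),
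\end{equation}
where
$$
\eta_k=\tau\sum_{h<k}q_h+q_k,\qquad Y_k=\tau\sum_{h<k}s_h+s_k .
$$
Note that $\|r^k\|^2\ge q_k^2$. We shall prescribe the sequence first and then find $g$. The pair $(p,q)$ performs a succession of slow oscillations, while $s_k$ decreases to zero and $Y_k$ drifts to infinity.

\subsection{A damped oscillator}

For $\theta,R>0$, start from $(\alpha_0,\mu_0)=(\pm R,0)$ and put
\begin{equation}\label{osc}
\alpha_t=\frac{\alpha_{t-1}-\theta\mu_{t-1}}{1+\theta^2},\qquad q_t=\theta\alpha_t,\qquad\mu_t=\mu_{t-1}+\tau q_t,\qquad\eta_t=\mu_{t-1}+q_t .
\end{equation}
Then $\alpha_{t-1}-\alpha_t=\theta\eta_t$.

\begin{lemma}\label{lem:osc}
There are $\theta_0\in(0,1/8]$ and $C_2$, depending only on $\tau$, with the following properties.
\begin{itemize}
\item[(i)] If $\theta\le\theta_0$, then $|\alpha_t|\le R$ and $|\eta_t|\le3R$ for all $t$, and $\sum_{1\le t\le C_2\theta^{-2}}q_t^2\ge R^2/20$.
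\item[(ii)] If $\theta^*\le\theta_0$ and $T$ is an integer with $T\theta^*\ge C_2$, then some $\theta\in[\lambda\theta^*,\theta^*]$ gives $\mu_T=0$ and $|\alpha_T|=(1+\theta^2)^{-T/2}R$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.} Let $V_t=\alpha_t^2+\mu_t^2/\tau$. Direct computation gives
$$
V_{t-1}-V_t=\theta^2\eta_t^2+(2-\tau)q_t^2,
$$
$$
\theta(\alpha_t\mu_t-\alpha_{t-1}\mu_{t-1})=\tau q_t^2-\theta^2\eta_t^2+\theta^2\eta_tq_t\le(\tau+\tfrac12)q_t^2-\tfrac12\theta^2\eta_t^2 .
$$
Hence $V_t\le R^2$, which gives the pointwise bounds and $|\alpha_t\mu_t|\le R^2$. Since $\mu_t=\eta_t+(\tau-1)\theta\alpha_t$, we also have $V_{t-1}-V_t\gtrsim\theta^2V_t$. So $V_t\le R^2/2$ for $t=\lfloor C_2\theta^{-2}\rfloor$, if $C_2$ is large. Summing the two displayed relations up to this $t$, we obtain
$$
\frac{R^2}2\le\sum\theta^2\eta_h^2+(2-\tau)\sum q_h^2\le(\tau+3)\sum q_h^2+2\theta R^2 .
$$
This proves (i).

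The linear map $(\alpha_{t-1},\mu_{t-1})\mapsto(\alpha_t,\mu_t)$ has determinant $(1+\theta^2)^{-1}$ and trace $(2+(1-\tau)\theta^2)/(1+\theta^2)$. For small $\theta$, its eigenvalues are therefore distinct and equal to $(1+\theta^2)^{-1/2}e^{\pm{\rm i}\omega(\theta)}$, where $\omega$ is continuous and $\omega(\theta)/\theta\to\sqrt\tau$ as $\theta\to0$. If $\theta_0$ is small and $C_2$ is large, then $T\omega(\theta)$ varies by at least $\pi$ on $[\lambda\theta^*,\theta^*]$. At a point where it is a multiple of $\pi$, the $T$th power of the map is $\pm(1+\theta^2)^{-T/2}$ times the identity.\hfill$\Box$

\subsection{Restarting the oscillator}

Two small constants $\kappa_0$ and $\varepsilon$, depending only on $\tau$, will be fixed in this order. In this subsection the constants in $\lesssim$ do not depend on them. The construction uses two sets of data.

The \emph{weights} are numbers $b_n$, $n\ge0$, with
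\begin{equation}\label{weights}
b_0\ge1,\qquad\lambda^{1/2}\le b_{n+1}/b_n\le\lambda^{-1/2},\qquad\sum_nb_n<\infty .
\end{equation}
The \emph{schedule} consists of integers $1\le n_j<m_j\le n_{j+1}-2$, $j\ge1$, and amplitudes $1\le R_1\le R_2\le\cdots$. We require that $\Lambda_0=1$ and $\Lambda_j=\lambda^{n_j-m_j}$ form a nondecreasing sequence, and that
\begin{equation}\label{sched}
R_j\Lambda_{j-1}\lambda^{n_j}\le\varepsilon\min\{b_{n_j},b_{m_j}\},\qquad R_j^2\log\Lambda_j\le\varepsilon^3\lambda^2b_{m_j}\Lambda_j^2 .
\end{equation}
We put $\kappa=0$ if all $R_j$ are equal, and $\kappa=\kappa_0$ otherwise.

\medskip\noindent\emph{The coordinates $s$ and $P$.} Split $\{1,2,\dots\}$ into consecutive blocks $I_0,I_1,\dots$ of lengths $\ell_n=\lceil b_n\lambda^{-2n}\rceil$. By \eqref{weights},
\begin{equation}\label{len}
b_n\le\ell_n\lambda^{2n}\le2b_n,\qquad\sum_{l\le n}\ell_l\lambda^l\lesssim b_n\lambda^{-n}.
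\end{equation}
Put $s_k=\lambda^n$ for $k\in I_n$, and $P_k=\kappa\sum_{h\le k}s_h$.

\medskip\noindent\emph{The coordinates $p$ and $q$.} We call $I_{n_j}\cup\dots\cup I_{m_j}$ the $j$th \emph{burst} and denote its length by $T_j$. The remaining indices form \emph{rest periods}. Let $\theta_j^*=\varepsilon\lambda^{n_j}/R_j\le\varepsilon$. Since $T_j\ge\ell_{m_j}$, the second inequality in \eqref{sched} gives
$$
T_j(\lambda\theta_j^*)^2\ge\varepsilon^{-1}\log\Lambda_j\ge\varepsilon^{-1}\log(1/\lambda).
$$
For small $\varepsilon$, Lemma \ref{lem:osc}(ii) with $T=T_j$ thus provides $\theta_j\in[\lambda\theta_j^*,\theta_j^*]$, and
\begin{equation}\label{decay}
T_j\ge C_2\theta_j^{-2},\qquad(1+\theta_j^2)^{-T_j/2}\le e^{-T_j\theta_j^2/4}\le\Lambda_j^{-2}.
\end{equation}
The sequence $\theta_j$ is decreasing.

In a rest period, put $p_k=p_{k-1}$ and $q_k=0$. At the $t$th index $k$ of the $j$th burst, put $p_k=\overline p_j+\alpha_t$ and $q_k=\theta_j\alpha_t$, where $\alpha_t$ is the oscillator \eqref{osc} with parameters $\theta_j,R_j$. If $p$ is the value just before the burst, we take $\alpha_0=R_j$ when $p\ge0$ and $\alpha_0=-R_j$ otherwise, and we set $\overline p_j=p-\alpha_0$. By induction, $|\overline p_j|\le R_j$, and $|p_k|\le2R_j$ for all $k$ before burst $j+1$.

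The $q_k$ sum to zero over each burst, because $\mu_{T_j}=0$. Hence the number $\eta_k$ in \eqref{crit} vanishes in rest periods and agrees with that of \eqref{osc} in bursts.

\begin{proposition}\label{prop}
If $\kappa_0$ and $\varepsilon$ are small enough, then for all weights and schedules as above there is a proper closed convex function $g\ge0$ for which \eqref{crit} holds. The origin solves \eqref{model}, $g(0)\lesssim\sum_nb_n$, and there is no duality gap. If $\kappa=0$, then $g$ does not depend on $P$, and $g(z^k)\le g(0)$ for all $k$.
\end{proposition}
\noindent{\bf Proof.} We have $Y_{k+1}-Y_k=s_{k+1}+(\tau-1)s_k\ge\tau s_k/2$. Let $H_l$ be the mean of the values of $Y$ at the last index of $I_l$ and the first index of $I_{l+1}$. The sequence $H_l$ increases, and $H_l\lesssim b_l\lambda^{-l}$ by \eqref{len}.

Let $\psi$ be the continuous function on $[0,1]$ with $\psi(1)=0$ and slope $-H_l$ on $[\lambda^{l+1},\lambda^l]$, and let $\psi=+\infty$ elsewhere. It is closed, convex and nonnegative, and $\psi(0)\lesssim\sum_nb_n$. Define
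$$
\chi_k=\kappa^2\sum_{h>k}s_h^2,\qquad g_k=\psi(s_k)+\chi_k,\qquad\phi_k(z)=g_k+\langle\zeta^k,z-z^k\rangle,
$$
$$
g(z)=\max\Big\{\psi(s),\ \sup_{k\ge1}\phi_k(z)\Big\}.
$$
We claim that
\begin{equation}\label{claim}
\phi_k(z^i)\le g_i\quad\mbox{and}\quad\phi_k(0)\le\psi(0)\qquad\mbox{for all }i,k\ge1 .
\end{equation}
The first inequality gives $g(z^k)=g_k=\phi_k(z^k)$, and hence \eqref{crit}. The second gives $g(0)=\psi(0)$, which is optimal because $s=0$ at feasible points. Since $-Y_k\in\partial\psi(s_k)$, the dual function at $(0,0,0,Y_k)$ is at least $\psi(s_k)$, which tends to $\psi(0)$. So there is no duality gap. The assertions for $\kappa=0$ follow at once. It remains to prove \eqref{claim}.

For $i\in I_{\nu'}$ and $k\in I_\nu$, write $g_i-\phi_k(z^i)=\Sigma_1+\Sigma_2-\Omega$, where
\begin{align*}
\Sigma_1&=\psi(s_i)-\psi(s_k)+Y_k(s_i-s_k)=(1-\lambda)\sum_{\min\{\nu,\nu'\}\le l<\max\{\nu,\nu'\}}\lambda^l|H_l-Y_k|,\\
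\Sigma_2&=\chi_i-\chi_k+\kappa s_k(P_i-P_k)=\kappa^2\sum_{\min\{i,k\}<h\le\max\{i,k\}}s_h|s_k-s_h|,\\
\Omega&=(p_{k-1}-p_k)(p_i-p_k)-\eta_k(q_i-q_k).
\end{align*}
The lower bound on the increments of $Y$ gives
\begin{equation}\label{HY}
|H_l-Y_k|\ge\frac\tau4\sum_hs_h,
\end{equation}
where $h$ runs from $k$ to the end of $I_l$ if $l\ge\nu$, and from the beginning of $I_{l+1}$ to $k$ if $l<\nu$.

If $k$ lies in a rest period, then $\Omega=0$. Otherwise, let $k$ be the $t$th index from the beginning and the $t'$th index from the end of burst $j$. Drop the subscript $j$ from $n,m,R,\theta,\overline p$, and put $a=\theta R$. Then
$$
\Omega=\eta_k\big(\theta(p_i-\overline p)-q_i\big),\qquad a\le\varepsilon\lambda^n,\qquad aR\le\varepsilon\min\{b_n,b_m\}.
$$
In the burst, the $q_h$ are bounded by $a$ and sum to zero. Together with Lemma \ref{lem:osc}(i), this gives
$$
|\eta_k|\le3\min\{R,at,at'\}.
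$$
We distinguish five positions of $i$. Each time, we bound one term of $\Sigma_1$ from below by \eqref{HY}, \eqref{len} and \eqref{weights}, or else use $\Sigma_2$.

\smallskip\noindent Case (i): $i$ is in burst $j$. Then $\Omega=0$.

\smallskip\noindent Case (ii): $i$ is in the rest period just before burst $j$. Then $|p_i-\overline p|=R$ and $q_i=0$, so
$$
|\Omega|\le3a\min\{R,at\}\le3\varepsilon\min\{b_n,t\lambda^{2n}\}.
$$
The term $l=n-1$ gives $\Sigma_1\gtrsim\lambda^{2n}\min\{\ell_n,t\}\ge\min\{b_n,t\lambda^{2n}\}$.

\smallskip\noindent Case (iii): $i$ is in the rest period just after burst $j$. By \eqref{decay}, $|p_i-\overline p|\le R\Lambda_j^{-2}$, so
$$
|\Omega|\le3a^2t'\Lambda_j^{-2}\le3\varepsilon t'\lambda^{2m}.
$$
The term $l=m$ gives $\Sigma_1\gtrsim t'\lambda^{2m}$.

\smallskip\noindent Case (iv): $i$ is earlier than in Case (ii), so that $\nu'\le n-2$. Here $|p_i-\overline p|\le3R$ and $a\le s_i$. Also $|q_i|\le\Lambda_{j-1}s_i$, because in a burst $j'<j$ we have $|q_i|\le\lambda^{n_{j'}}$ and $s_i\ge\lambda^{m_{j'}}$. By \eqref{sched},
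$$
|\Omega|\le12R\Lambda_{j-1}s_i\le12\varepsilon s_ib_n\lambda^{-n}.
$$
The term $l=\nu'$ gives $\Sigma_1\gtrsim s_i\ell_{n-1}\lambda^{n-1}\gtrsim s_ib_n\lambda^{-n}$.

\smallskip\noindent Case (v): $i$ is in a burst $j'>j$ or in the rest period just after it. Then $|p_i-\overline p|\le3R_{j'}$ and $|q_i|\le\theta R_{j'}$, so $|\Omega|\le12aR_{j'}$. If all amplitudes are equal, this is at most $12\varepsilon b_m$, and the term $l=m+1$ gives $\Sigma_1\gtrsim b_m$. Otherwise, put $n'=n_{j'}$. By \eqref{sched},
$$
aR_{j'}\le\lambda^m\Lambda_{j'-1}R_{j'}\le\varepsilon\lambda^mb_{n'}\lambda^{-n'}.
$$
The block $I_{n'-1}$ lies between $k$ and $i$, and $s_k-s_h\ge(1-\lambda)\lambda^m$ on it. Hence $\Sigma_2\gtrsim\kappa_0^2\lambda^mb_{n'}\lambda^{-n'}$.

\smallskip
In every case $|\Omega|\le\Sigma_1+\Sigma_2$, once $\varepsilon$ is small in terms of $\tau$ and $\kappa_0$.

Finally, let $k\in I_\nu$ and $\overline b=\sum_{l\ge\nu}b_l$. We have
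$$
\psi(0)-\phi_k(0)=(1-\lambda)\sum_{l\ge\nu}\lambda^l(H_l-Y_k)-(\chi_k+\kappa s_kP_k)+\theta\eta_k\overline p,
$$
where the last term is present only if $k$ is in a burst. By \eqref{HY}, the first term is $\gtrsim\sum_{l>\nu}b_l\gtrsim\overline b$. By \eqref{len}, $\chi_k+\kappa s_kP_k\lesssim\kappa^2\overline b$. In a burst we have $\nu\le m$, so $|\theta\eta_k\overline p|\le3aR\le3\varepsilon\overline b$. Choosing first $\kappa_0$ and then $\varepsilon$ small proves \eqref{claim}.\hfill$\Box$

\medskip
From now on $\kappa_0$ and $\varepsilon$ are fixed. By Lemma \ref{lem:osc}(i) and \eqref{decay},
\begin{equation}\label{gain}
\mbox{the first $\lfloor C_2\theta_j^{-2}\rfloor$ steps of burst $j$ add at least $R_j^2/20$ to the regret.}
\end{equation}

\subsection{A problem with bounded iterates}

\begin{theorem}\label{th:lower}
Let $0<\tau<2$ and $\sigma\ge1$, and take $\cS=0$, $\cT=0$. There is a problem \eqref{P} with $\X=\R$, $\Z=\Y=\R^3$, $f=0$ and constraint $z=(x,0,0)$ that has the following properties.
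\begin{itemize}
\item[(i)] The set ${\rm dom}\,g$ is compact, $0\le g\le1$ on it, and the origin is a solution.
\item[(ii)] The run started at the origin has bounded primal iterates and $D\le1$, and
$$
\reg_N\gtrsim\Gamma(N,\sigma)\qquad\mbox{for all }N\ge(2\sigma)^{C_3}.
$$
\item[(iii)] For a suitable $y^0$ in place of $0$, the conclusions of (ii) hold for all $N\ge3$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.} Let $b_n=(1+n/\overline n)^{-2}$, where $\overline n=\overline n(\tau)$ is so large that \eqref{weights} holds. Take $R_j=R=\sqrt\sigma$ and
$$
n_1=\lceil C_4\log(2R)\rceil,\qquad m_j=n_j+\Big\lceil\frac{2\log(Rn_j)}{\log(1/\lambda)}\Big\rceil,\qquad n_{j+1}=m_j+2 .
$$
Then $\Lambda_j$ is nondecreasing, $(Rn_j)^2\le\Lambda_j\le(Rn_j)^2/\lambda$, $R\le e^{n_j/C_4}$ and $n_j\ge C_4\log2$. For large $C_4$ we have $m_j\le2n_j$, so $b_{n_j}\ge b_{m_j}\gtrsim n_j^{-2}$. Moreover,
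$$
R\Lambda_{j-1}\lambda^{n_j}\le e^{3n_j/C_4}n_j^2\lambda^{n_j-1},\qquad b_{m_j}\Lambda_j^2/R^2\gtrsim\Lambda_j\ge n_1^2 .
$$
Both inequalities in \eqref{sched} therefore hold for all $j$ when $C_4$ is large enough.

Apply Proposition \ref{prop}. Here $\kappa=0$, so we may delete the coordinate $P$ and the second coordinate of $x$. Restrict $g$ to the compact convex set
$$
\{g\le g(0)\}\cap\big([-2R,2R]\times[-1,1]\times[0,1]\big).
$$
This set contains the origin and all $z^k$, so the run does not change. The $x^k$ are bounded by \eqref{steps}, because $y_I^k=(1-\tau)y_I^{k-1}+\tau(p_k-p_{k-1})$ and $|1-\tau|<1$.

We now count bursts. Block $I_n$ ends by time $C\lambda^{-2n}$. Let $N\ge(2\sigma)^{C_3}$ with $C_3$ large. Then the blocks up to $n=\lfloor\log N/(4\log(1/\lambda))\rfloor$ are complete at time $N$, we have $n\ge2n_1$, and $n/\log(2Rn)$ is as large as we wish. Since $n_{j+1}-n_j\lesssim\log(2Rn)$ whenever $n_j\le n$, the number of completed bursts is
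$$
\gtrsim\frac n{\log(2Rn)}\gtrsim\Gamma(N,\sigma).
$$
By \eqref{gain}, the regret for penalty $1$ is $\gtrsim\sigma\Gamma(N,\sigma)$.

Finally, apply \eqref{scale} with a constant $\beta=\beta(\tau)\le1/3$ such that $\beta^2g(0)\le1$. This multiplies the regret by $\beta^2/\sigma$. Before scaling, $\|z^k\|^2\le6R^2$ and $\|r^1\|=1$. So after scaling $D^2\le7\beta^2\le1$. This proves (i) and (ii).

For (iii), set $y_I^0=R$ before scaling. By \eqref{steps}, the sequence $z^k$ is unchanged, and now $r^1=(-R,0,1)$. After scaling, $D^2\le9\beta^2\le1$ and $\|r^1\|^2\ge\beta^2$. This covers the range $3\le N<(2\sigma)^{C_3}$, in which $\Gamma(N,\sigma)\le1+C_3$.\hfill$\Box$

\medskip
Theorems \ref{th:bounded} and \ref{th:lower} together give the exact worst case.

\begin{corollary}\label{cor:exact}
Let $0<\tau<(1+\sqrt5)/2$, $\sigma\ge1$ and $N\ge3$. Consider all problems \eqref{P} and all runs of spADMM with these $\tau$ and $\sigma$ that satisfy Assumption \ref{ass} with $\gamma_0\le1$ and have $D\le1$. The supremum of $\reg_N$ over this class equals $\Gamma(N,\sigma)$ up to factors depending only on $\tau$. In particular, for a choice $\sigma=\sigma(N)\ge1$, it is bounded in $N$ if and only if $\log N={\rm O}(\log(2\sigma(N)))$.
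\end{corollary}

\subsection{A problem with unbounded iterates}

\begin{theorem}\label{th:lower2}
Let $0<\tau<2$, $\sigma>0$ and $\delta_N\to0$, and take $\cS=0$, $\cT=0$. There is a problem \eqref{model} with $g\ge0$, with the origin as a solution and with no duality gap, such that the run started at the origin satisfies Assumption \ref{ass} and
$$
\reg_N\ge\delta_N\sqrt N\qquad\mbox{for infinitely many }N .
$$
\end{theorem}
\noindent{\bf Proof.} By \eqref{scale} with $\beta=\sqrt\sigma$, we may take $\sigma=1$. Choose $n_1<n_2<\cdots$ inductively, and put
$$
m_j=3n_j,\qquad\rho_j=\varepsilon2^{-j}/\Lambda_{j-1},\qquad R_j=\rho_j\lambda^{-n_j},
$$
$$
b_n=\lambda^{n/2}+\sum_{j\ge1}2^{-j}\big(\lambda^{|n-n_j|/2}+\lambda^{|n-m_j|/2}\big).
$$
For any such choice, \eqref{weights} holds, $b_n\le3$, and $b_{n_j},b_{m_j}\ge2^{-j}$. So the first inequality in \eqref{sched} holds. The number $\rho_j\le1$ is known before $n_j$ is chosen, and $\Lambda_j=\lambda^{-2n_j}\ge R_j^2$. Hence all the other requirements on the schedule are met if each $n_j$ is large enough.

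Let $g$ be given by Proposition \ref{prop}. Assumption \ref{ass} holds because $g\ge0$. Burst $j$ starts by time $C\lambda^{-2n_j}$, and $\theta_j\ge\varepsilon\lambda^{2n_j+1}$. By \eqref{gain}, at time $N_j=\lceil C_5\lambda^{-4n_j}\rceil$ we have
$$
\reg_{N_j}\ge R_j^2/20\gtrsim\rho_j^2\sqrt{N_j}.
$$
Since $\delta_N\to0$, we can also take $n_j$ so large that this lower bound exceeds $\delta_{N_j}\sqrt{N_j}$.\hfill$\Box$

\begin{remark}{\rm
In both examples $f=0$, $\cS=0$ and $A^*A=I$. They are therefore also runs of the Online-spADMM of \cite{ZXWZ} with all losses $f_k$ equal to zero, and they satisfy Assumptions 3.1--3.3 of that paper. The lower bounds thus apply to the online method as well. The upper bounds of Section 3 are proved only for a cost that does not change with time.}
\end{remark}

\section{Conclusions}

For solvable off-line problems and dual step-lengths below the golden ratio, the constraint violation regret of spADMM with a fixed penalty has three regimes. It is bounded if a KKT point exists. Its worst-case order is $\log N/\log\log N$ if the primal iterates are bounded. It is ${\rm o}(\sqrt N)$, and in general no better, if only the objective values are bounded below. In the second regime, the normalized worst case remains bounded exactly when the penalty grows at least like a positive power of the horizon.

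The functions $g$ in our examples have infinitely many pieces. We do not know whether the regret can be unbounded for semialgebraic data with bounded iterates, for instance for a semidefinite program whose dual optimum is not attained.

\bigskip\noindent{\bf Appendix A. Proof of Lemma \ref{lem:basic}.} The optimality conditions of the two subproblems are
$$
-A^*\widetilde y^k-\cS\Delta x^k\in\partial f(x^k),\qquad-B^*(y^{k-1}+\sigma r^k)-\cT\Delta z^k\in\partial g(z^k).
$$
The second vector equals $-B^*\widetilde y^k-(\cT+\sigma B^*B)\Delta z^k$. The two subgradient inequalities give the first relation in \eqref{two}. The second relation follows from $\Delta y^k=\tau\sigma r^k$. Next,
$$
\xi^k=\Big(\tfrac12\Delta x^k,\ \tfrac12\Delta z^k,\ \sigma\big((1-\tfrac\tau2)r^k-B\Delta z^k\big)\Big).
$$
Hence $|\xi^k|^2\lesssim e_k$, $|d_k|\lesssim e_k$, and
$$
2d_k=\|\Delta x^k\|_\cS^2+\|\Delta z^k\|_\cT^2+\sigma\|B\Delta z^k\|^2+(2-\tau)\sigma\|r^k\|^2-2\sigma\langle r^k,B\Delta z^k\rangle .
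$$
For $k\ge2$, monotonicity of $\partial g$ at $z^k$ and $z^{k-1}$ gives
$$
-2\sigma\langle r^k,B\Delta z^k\rangle\ge2\sigma(\tau-1)\langle r^{k-1},B\Delta z^k\rangle+\|\Delta z^k\|_\cT^2-\|\Delta z^{k-1}\|_\cT^2 .
$$
Since $\tau^2<\tau+1$, we can fix $\alpha$ with $(\tau-1)^2<\alpha<2-\tau$. Put $\omega_k=\alpha\sigma\|r^k\|^2+\|\Delta z^k\|_\cT^2$. By Young's inequality,
\begin{align*}
2d_k&\ge\|\Delta x^k\|_\cS^2+\|\Delta z^k\|_\cT^2+\Big(1-\frac{(\tau-1)^2}\alpha\Big)\sigma\|B\Delta z^k\|^2+(2-\tau-\alpha)\sigma\|r^k\|^2+\omega_k-\omega_{k-1}\\
&\ge2c_0e_k+\omega_k-\omega_{k-1}.
\end{align*}
Sum this over $a+2\le k\le b$. Since $\omega_b\ge0$ and $\omega_{a+1}+|d_{a+1}|\lesssim e_{a+1}$, we obtain \eqref{diss}.\hfill$\Box$

\end{document}
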